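# The Delay Cost of Channel-Independent Weights in OFDM Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Wunder propose to schedule an OFDM broadcast channel in two separate steps: weights are chosen without reference to the current fading state, and the weighted sum rate is then maximized. We determine how small the average delay of such a scheme can be. The setting has $M\to\infty$ symmetric users, i.i.d. Rayleigh block fading, fixed power, a fixed number $K$ of subcarriers, and traffic of bounded burstiness. At every load, every separated scheme has delay at least
$$\Big(\frac{\sqrt\pi}{2}-o(1)\Big)\frac{M}{K\sqrt{\ln M\,\ln\ln M}}.$$
The constant is attained when the load is a vanishing fraction of the sum capacity, and the order is attained at every fixed fraction below one. In contrast, a throughput-optimal scheduler with channel-dependent weights has delay $O(1)$ at a fixed total load and $M^{o(1)}$ at every fixed fraction below one.

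## I. Introduction

A downlink scheduler must combine information on the queues with information on the channel. The usual interface between the two is a weight vector: the medium access control (MAC) layer chooses the weights, and the physical layer maximizes the weighted sum rate. Using the queue lengths as weights gives the throughput-optimal MaxWeight rule [2].

Zhou and Wunder [1] turn this interface into a design principle. Their Theorem 1 asserts that the weights of a throughput-optimal policy do not depend on the current fading state. They therefore treat delay minimization as a search for the best channel-independent weights, and they propose weights based on idle state prediction. We call a policy *separated* if its weights are independent of the current channel. We ask how far better weights can reduce the delay, and how much the restriction costs.

The closest earlier results concern other restrictions.

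- Neely showed that queue-independent scheduling has delay at least linear in the number of users [3], while MaxWeight has bounded delay on ON/OFF channels [4].
- Neely also gave a multi-rate example with one served link per slot, in which residual packets force linear delay under every policy [4].
- Andrews and Zhang [5] and Bodas et al. [6] showed that MaxWeight wastes service in multicarrier systems, and they proposed remedies.
- Keshavarz et al. [7] counted the users that can simultaneously receive a prescribed rate when the allocation is adapted to the channel.

These results do not bound the delay of arbitrary queue-dependent weights on the full capacity region. There, superposition coding can serve all users at once, and every boundary point maximizes some weighted sum rate.

We show that, in the symmetric Rayleigh model, weights fixed before the channel is seen serve at most $(1+o(1))K\sqrt{\ln M\ln\ln M/\pi}$ users on average, and that this is sharp. The constant comes from an inequality for the mean difference of a distribution, with the Gaussian as extremal case. For traffic that is not too bursty, the count gives a delay lower bound for all separated policies, including that of [1]. We match it in the constant at light load and in order at any fixed fraction of capacity below one. To our knowledge, the count, the inequality and the resulting delay law are new.

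Section II describes the model. Section III counts the served users, and Section IV derives the optimal delay of separated policies. Section V compares it with channel-dependent weights, and Section VI concludes.

## II. System Model

### A. Physical layer

There are $M$ users, $K$ subcarriers, unit noise variance and a sum power constraint $\bar P$ in each slot. The channel vectors $(h_{m,1},\dots,h_{m,K})$ are i.i.d. over users and slots with law $\mathcal{CN}(0,\Sigma)$, where $\Sigma_{kk}=1$ and $|\Sigma_{kk'}|<1$ for $k\ne k'$. Each gain $g_{m,k}=|h_{m,k}|^2$ is thus exponential with mean one. The instantaneous capacity region is $\mathcal C(\mathbf h,\bar P)$, with rates in nats per slot.

The parameters $K,\bar P,\Sigma$ stay fixed as $M\to\infty$. We write
$$L=\ln M,\qquad \sigma=\sqrt{L/\ln L},\qquad S=K\sqrt{L\ln L/\pi},\qquad H_M=\sum_{m\le M}\frac1m .$$
The ergodic sum capacity is $(1+o(1))K\ln L$.

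For a nonzero weight vector $\boldsymbol\mu\in\mathbb R_+^M$, the physical layer selects
$$\mathbf r=\arg\max_{\mathbf r\in\mathcal C(\mathbf h,\bar P)}\boldsymbol\mu^T\mathbf r .\tag{1}$$
For $\boldsymbol\mu=\mathbf 0$ nothing is sent. We use the known solution of (1), from [8], [9], in the following form. Define lines and their upper envelopes by
$$\ell_{m,k}(y)=\mu_my-1/g_{m,k},\qquad Z_k(y)=\max_m\ell_{m,k}(y),$$
and let $y^*$ solve $\sum_kZ_k(y^*)^+=\bar P$. Almost surely the maximizer is unique, and
$$r_m=\sum_{k=1}^K\int_0^{y^*}\mathbf 1\{\ell_{m,k}(y)=Z_k(y)>0\}\,\frac{dy}{y}.\tag{2}$$

To see this, give user $m$ a layer of power $dz$ at interference level $z$. It earns the weighted rate $\mu_m\,dz/(z+1/g_{m,k})=dz/y$, where $\ell_{m,k}(y)=z$. Each layer therefore goes to the line that reaches height $z$ first, and the optimal power split equalizes $1/y$ over the active subcarriers.

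### B. Medium access control layer

The queues start empty and evolve as in [1]:
$$\mathbf q(n+1)=[\mathbf q(n)-\mathbf r(n)]^++\mathbf a(n).$$
The arrival vectors are nonnegative, i.i.d. over slots and independent of the channel, with
$$\mathbb E\,a_m=\rho/M,\qquad \mathbb E\,a_m^2\le v\,(\rho/M)^2 .$$
The total load $\rho>0$ and the *burstiness* $v$ may depend on $M$. Constant-rate traffic has $v=1$. Poisson arrivals of $\lambda$ equal packets per user and slot have $v=1+1/\lambda$. Our main condition is $v=o(M/S)$, which in the Poisson case means $M\lambda/S\to\infty$.

The average bit delay is the long-run form of the objective in [1]:
$$\bar D=\limsup_{n\to\infty}\frac1n\sum_{l=1}^n\frac1M\sum_{m=1}^M\frac{\mathbb E\,q_m(l)}{\rho/M}.$$

**Definition 1.** A policy is *separated* if in every slot it applies (1) with a weight vector $\boldsymbol\mu(n)$ that is independent of $\mathbf h(n)$. The weights may depend on the queues, the whole past, the system statistics and private randomness. We write $\bar D_{\rm sep}$ for the infimum of $\bar D$ over separated policies.

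## III. Number of Users Served by Channel-Independent Weights

A user is *served* if $r_m>0$. Let $N^*$ be the supremum, over deterministic $\boldsymbol\mu$, of the expected number of served users.

### A. A bound from records

**Lemma 1.** $N^*\le KH_M$.

*Proof.* Order the users so that $\mu_1\ge\dots\ge\mu_M$. If $\ell_{m,k}(y)=Z_k(y)$ for some $y>0$, then $g_{m,k}\ge g_{j,k}$ for all $j<m$. This is the classical record event, which has probability $1/m$. ∎

### B. An inequality for the mean difference

**Lemma 2.** There is a continuous function $\chi:[0,1]\to[0,2]$ with $\int_0^1\chi=1$ and the following property. For all $x_1\le\dots\le x_d$ and every probability vector $\beta$ with partial sums $B_k$,
$$\pi\Big(\sum_{i<j}\beta_i\beta_j(x_j-x_i)\Big)^2\le\sum_{k<d}\chi(B_k)(x_{k+1}-x_k)\sum_{i\le k<j}\beta_i\beta_j(x_j-x_i).\tag{3}$$

For $\chi\equiv1$ the right side is the variance, and the best constant is then $3$ instead of $\pi$ [10].

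*Proof.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $b\in[0,1]$ put $c=b/\sqrt{2-b^2}$ and $F_b(x)=2\Phi(cx)-1$. Since $b\,dc/db=c+c^3$, we have $F_b''-xF_b'-F_b=-\partial_b(bF_b)$. Hence the odd function $F=2\sqrt\pi\int_0^1F_b\,db$ satisfies
$$F''-xF'-F=2\sqrt\pi\,(1-2\Phi).\tag{4}$$
Define $\chi(0)=\chi(1)=0$ and
$$\chi(\Phi(x))=F'(x)=4\sqrt\pi\int_0^1c\,\varphi(cx)\,db .$$
Then $\chi$ is continuous, its maximum is $4-2\sqrt2$, and $\int_0^1\chi=\int F'\varphi=\int_0^12b\,db=1$. Moreover $\chi$ is concave. Indeed, $\varphi\circ\Phi^{-1}$ is concave, and $\varphi(cx)$ is a constant multiple of $\varphi(x)^{c^2}$ with $c^2\le1$.

Put $\Gamma(u,u')=\min(u,u')-uu'$. For measures on $[0,1]$ define
$$\langle\nu,\nu'\rangle=\iint\tfrac12\big(\chi(u)+\chi(u')\big)\Gamma(u,u')\,\nu(du)\,\nu'(du').$$
This form is positive semidefinite. Suppose first that $\chi$ is smooth and that $\nu$ has a smooth density. Then $T(u)=\int\Gamma(u,u')\nu(du')$ vanishes at $0$ and $1$, and the density is $-T''$. Thus
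$$\langle\nu,\nu\rangle=-\int\chi TT''=\int\chi\,T'^2-\tfrac12\int\chi''T^2\ge0 .$$
The case of finite signed measures follows by smoothing $\nu$ and approximating $\chi$ uniformly by its Bernstein polynomials, which are nonnegative and concave.

Let $\nu_0$ be the image of Lebesgue measure under $\Phi$. For standard normal $X$, the number $\Gamma(\Phi(x),\Phi(x'))$ is the covariance of $\mathbf 1\{X>x\}$ and $\mathbf 1\{X>x'\}$. Integrating it against $dx'$ and against $F'(x')dx'$ gives
$$2\langle\delta_{\Phi(x)},\nu_0\rangle=F'(x)\varphi(x)+\int_x^\infty F\varphi=2\sqrt\pi\,\Phi(x)(1-\Phi(x)).$$
The last equality holds because both sides vanish at $+\infty$ and, by (4), have the same derivative. Therefore
$$\langle\nu,\nu_0\rangle=\sqrt\pi\int u(1-u)\,\nu(du),\qquad \langle\nu_0,\nu_0\rangle=\sqrt\pi\int\Phi(1-\Phi)=1 .$$

For finite $\nu\ge0$, apply Cauchy–Schwarz to $\nu$ and finite truncations of $\nu_0$. Monotone convergence gives $\pi\big(\int u(1-u)\,d\nu\big)^2\le\langle\nu,\nu\rangle$. The choice $\nu=\sum_k(x_{k+1}-x_k)\delta_{B_k}$ is (3). ∎

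### C. The sharp upper bound

**Theorem 1.** $N^*\le(1+o(1))S$.

*Proof.* It suffices to bound the expected number of users served on one subcarrier by $(1+o(1))\sqrt{L\ln L/\pi}$. We drop the subcarrier index and assume $\mu_1\ge\dots\ge\mu_M$. All error terms are uniform in $\boldsymbol\mu$.

*Step 1: Reduction to vertices.* Let $m_0=\lceil e^{\sqrt L}\rceil$. By the proof of Lemma 1, the first $m_0$ users contribute $O(\sqrt L)$. If $\mu_{m_0}=0$ we are done. Otherwise rescale so that $\mu_{m_0}=1$, and lower $\mu_1,\dots,\mu_{m_0}$ to $1$.

Every originally served user $m>m_0$ still owns a segment of the new envelope at heights in $(0,\bar P)$. Up to an additive $1$, it therefore suffices to count the vertices $(y,z)$ of the new envelope with $0<z<\bar P$.

Put $t_i=\mu_iy-z$. On the envelope, $t_1\le1/\max_{m\le m_0}g_m$. Hence all vertices have $t_1\le2/\sqrt L$, except with probability at most $\exp(-e^{\sqrt L/2})=o(1/M)$. We count only such vertices.

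*Step 2: The vertex density.* Let $\Psi(t)=-\ln(1-e^{-1/t})$ for $t>0$ and $\Psi(t)=0$ otherwise. This function is smooth, and line $i$ passes below $(y,z)$ with probability $e^{-\Psi(t_i)}$. Put
$$W=\sum_i\Psi(t_i),\qquad\lambda_i=\Psi'(t_i),\qquad\Lambda=\sum_i\lambda_i .$$
Lines $i<j$ cross at $(y,z)$ when $(1/g_i,1/g_j)=(t_i,t_j)$, and this change of variables has Jacobian $\mu_i-\mu_j$. So the expected density of vertices is
$$e^{-W}\sum_{i<j}\lambda_i\lambda_j(\mu_i-\mu_j).$$

We change coordinates to $\theta=\ln y$ and $w=W$, so that $dy\,dz=y\,d\theta\,dw/\Lambda$. The expected count becomes
$$\int_0^\infty we^{-w}\int_{\Theta_w}G\,d\theta\,dw,\qquad G=\sum_{i<j}R_{ij},\qquad R_{ij}=\frac{\lambda_i\lambda_j(t_i-t_j)}{w\Lambda}.\tag{5}$$
Here $\Theta_w$ is the set of $\theta$ at which the curve $W=w$ satisfies $0<z<\bar P$ and $t_1\le2/\sqrt L$.

Along this curve $dz/dy=\sum_i\lambda_i\mu_i/\Lambda$. Hence $z$ and $t_1$ are nondecreasing, and $\Theta_w$ is an interval. On it, $t_1<y\le\bar P+1$ and $w\le M\Psi(t_1)\le2Me^{-1/t_1}$. Thus, whenever $\Theta_w$ is nonempty,
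$$|\Theta_w|\le\ln\big((\bar P+1)\ln(2M/w)\big).\tag{6}$$

*Step 3: An entropy identity.* Fix $w$, and let a dot denote $d/d\theta$ along the curve. The numbers $\alpha_i=\Psi(t_i)/w$ form a probability vector, and differentiation gives
$$\dot\alpha_i=\sum_jR_{ij},\qquad R_{ji}=-R_{ij}.$$
From now on sums run over the indices with $t_i>0$. Since $z/y$ increases strictly, an index can leave this set only once and never enters it. The two potentials used below are continuous at these finitely many times, because $\alpha\ln\alpha\to0$ as $\alpha\to0$.

Put $x_i=\ln(1/\alpha_i)$, which is nondecreasing in $i$. The entropy $\sum_i\alpha_ix_i$ lies in $[0,L]$ and has derivative $-V$, where
$$V=\sum_{i<j}R_{ij}(x_j-x_i).$$
Consequently
$$\int_{\Theta_w}V\,d\theta\le L.\tag{7}$$

Let $\gamma_i=1/t_i\ge\sqrt L/2$. Then $\lambda_i=\gamma_i^2/(e^{\gamma_i}-1)=(1+o(1))w\alpha_i\gamma_i^2$. Also, $-\ln\Psi(1/\gamma)$ has derivative $1+o(1)$ in this range, so $x_j-x_i=(1+o(1))(\gamma_j-\gamma_i)$. It follows that, uniformly,
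$$R_{ij}=(1+o(1))\,\kappa\,\beta_i\beta_j(x_j-x_i),\qquad\beta_i=\frac{\alpha_i\gamma_i}{\sum_l\alpha_l\gamma_l},\qquad\kappa=\frac{(\sum_l\alpha_l\gamma_l)^2}{\sum_l\alpha_l\gamma_l^2}\le1.\tag{8}$$
Since $\sum_{i<j}\beta_i\beta_j\le1/2$, Cauchy–Schwarz gives, for large $M$,
$$G^2\le V,\qquad\int_{\Theta_w}G\,d\theta\le\sqrt{L\,|\Theta_w|}.\tag{9}$$
By (6) and (9), the range $w<1/M$ contributes $o(1)$ to (5). For $w\ge1/M$ we have $|\Theta_w|\le\ln L+O(1)$. This proves the correct order, and it remains to obtain the constant for such $w$.

*Step 4: The constant.* Call $\theta$ *regular* if $V\le L/\sqrt{\ln L}$. At the other points $G\le\sqrt V\le V(\ln L)^{1/4}/\sqrt L$. By (7), they contribute at most $\sqrt L(\ln L)^{1/4}$ to $\int G\,d\theta$.

Next we compare $\alpha$ with $\beta$. We have
$$\frac1\kappa-1=\sum_{i<j}\beta_i\beta_j\frac{(\gamma_j-\gamma_i)^2}{\gamma_i\gamma_j}=\sum_i\frac{(\beta_i-\alpha_i)^2}{\alpha_i}\ge\|\beta-\alpha\|_1^2 .$$
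Multiplying the first equality by $\kappa$ and using (8) gives $1-\kappa\le5V/L$. Hence $\|\beta-\alpha\|_1=o(1)$ uniformly at regular points.

Let $A_k=\alpha_1+\dots+\alpha_k$. Then $\dot A_k=\sum_{i\le k<j}R_{ij}\ge0$ and $\sum_k(x_{k+1}-x_k)\dot A_k=V$. By (3), (8) and the uniform continuity of $\chi$, every regular point satisfies
$$\pi G^2\le V_\chi+o(1)V,\qquad V_\chi=\sum_k\chi(A_k)(x_{k+1}-x_k)\dot A_k\ge0.\tag{10}$$

To integrate $V_\chi$, put $\omega_i=\int_{A_{i-1}}^{A_i}\chi$ and $U=\sum_i\omega_ix_i$. The $\omega_i$ form a probability vector with $\omega_i\le2\alpha_i$, so $0\le U\le L+\ln2$. Summation by parts gives
$$\dot U=-V_\chi-\sum_i\omega_i\frac{\dot\alpha_i}{\alpha_i}\le-V_\chi+4G .$$
By (9), $\int_{\Theta_w} V_\chi\,d\theta\le(1+o(1))L$. With (7) and (10), the integral of $G^2$ over the regular points is at most $(1+o(1))L/\pi$.

Cauchy–Schwarz now gives $\int_{\Theta_w}G\,d\theta\le(1+o(1))\sqrt{L\ln L/\pi}$. Since $\int_0^\infty we^{-w}dw=1$, the theorem follows from (5). ∎

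### D. Weights that attain the bound

For scheduling we need weights that serve many users and also divide the sum rate fairly evenly among them.

**Theorem 2.** For every $\delta\in(0,1)$ there are $\varepsilon,b_0,b_1>0$ such that, for all large $M$, some weight vector with at most $M^{1-\varepsilon}$ nonzero entries satisfies
$$\mathbb E\,\#\{m:r_m\ge b_0/\sigma\}\ge(1-\delta)S,\tag{11}$$
$$\mathbb E\sum_m\min(r_m,b_1/\sigma)\ge(1-\delta)K\ln L.\tag{12}$$
In particular, $N^*=(1+o(1))S$.

*Proof.* Fix $\varepsilon\in(0,1/4)$ and define
$$\mu(s)=1-\int_{\varepsilon L}^se^{u/\sigma^2}u^{-2}\,du,\qquad\varepsilon L\le s\le(1-\varepsilon)L .$$
The integral is at most $\sigma^2L^{1-\varepsilon}/(\varepsilon L)^2=o(1)$. Give user $i$ the weight $\mu(\ln i)$ if $M^\varepsilon\le i\le M^{1-\varepsilon}$. All other users get weight zero and are ignored below.

Consider one subcarrier. For $\theta\in\Theta=[-(1-2\varepsilon)\ln L,\,-2\varepsilon\ln L]$, let $I(\theta)$ be the index of the highest line at $y=e^\theta$. Since $Z_k(y)\le y$, we have $y^*\ge\bar P/K$. So for large $M$ all these $y$ lie below $y^*$. The limits that follow are uniform in $\theta\in\Theta$.

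*Step 1: Local form of the envelope.* Put
$$s_0=-\sigma^2\theta,\qquad s_i=\ln i,\qquad X_i=(s_0-s_i)/\sigma .$$
Parametrize the height by
$$z=\mu(s_0)y-1/s_0+\xi/s_0^2,\qquad\xi=\ln(\sigma\sqrt{2\pi})+\zeta .$$
Then $t_i=\mu_iy-z$ equals $1/s_i-d_i$, where
$$d_i=\frac{\xi}{s_0^2}+\int_{s_0}^{s_i}\big(e^{(u-s_0)/\sigma^2}-1\big)u^{-2}\,du.\tag{13}$$
The integral is nonnegative and grows as $s_i$ moves away from $s_0$ in either direction. For $|X_i|\le2\ln L$ it equals $X_i^2(1+O(\ln L/\sigma))/(2s_0^2)$.

Let $\zeta$ range over a compact set. For $|X_i|\le2\ln L$ we obtain $1/t_i=s_i+\xi+X_i^2/2+o(1)$, and hence
$$\Psi(t_i)=(1+o(1))\frac{e^{-\zeta}\varphi(X_i)}{i\sigma},\qquad\Psi'(t_i)=(1+o(1))s_0^2\,\Psi(t_i).\tag{14}$$
For $|X_i|\ge\frac12\ln L$, either $t_i\le0$ or
$$1/t_i\ge s_i+s_i^2d_i\ge s_i+\varepsilon^2(\ln L)^2/9 .$$
These indices contribute $o(1)$ to $\sum_i\Psi(t_i)$.

Line $i$ is highest, at a height in $dz$, with probability $\Psi'(t_i)\exp(-\sum_j\Psi(t_j))\,dz$. The points $X_i$ have spacing $(1+o(1))/(i\sigma)$, so (14) turns the sums into Riemann sums. On compact sets, the joint law of $X_{I(\theta)}$ and the coordinate $\zeta$ of the envelope thus converges to
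$$\varphi(x)\,e^{-\zeta}\exp(-e^{-\zeta})\,dx\,d\zeta .$$
This limit has total mass one, so the laws are tight.

In particular, the event $E(\theta)$ that the envelope has $\xi\ge0$ has probability $1-o(1)$. On this event $Z(e^\theta)>0$, because $y\ge L^{-1+2\varepsilon}$. By (13), the highest line $i$ then also has $g_i\ge\ln i$.

*Step 2: Two nearby points.* Fix $\tau>0$ and suppose that $\theta'=\theta+\tau/\sigma\in\Theta$. Primes denote quantities at $\theta'$, so $X_j'=X_j-\tau$. Follow line $i$ from $\theta$ to $\theta'$, with $X_i$ and $\zeta$ bounded. The value $t_i=1/g_i$ does not change, so (13) gives $\zeta'=\zeta+\tau X_i-\tau^2/2+o(1)$. By (14),
$$\Psi(t_j')=(1+o(1))\,e^{\tau(X_j-X_i)}\,\Psi(t_j)\qquad\text{for }|X_j|\le\ln L .$$
The other indices are negligible at both points.

Line $j$ lies below line $i$ at both points with probability $\exp(-\max\{\Psi(t_j),\Psi(t_j')\})$. Integrating over $x$ and $\zeta$, and using tightness, we obtain
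$$\mathbb P\{I(\theta)=I(\theta')\}\to J(\tau)=\int\frac{\varphi(x)\,dx}{\int e^{\tau(x'-x)^+}\varphi(x')\,dx'}.$$
This is the concurrence probability of the Gaussian extremal process; see [11, Theorem 2 and Example 6]. For independent standard normals, $\mathbb E(X'-X)^+=1/\sqrt\pi$. Dominated convergence therefore gives
$$J(\tau)=1-\tau/\sqrt\pi+o(\tau)\quad(\tau\to0),\qquad J(\tau)\to0\quad(\tau\to\infty).\tag{15}$$

*Step 3: Proof of (11).* Place a grid $(\theta_l)$ of spacing $\tau/\sigma$ in $\Theta$. It has $(1-4\varepsilon+o(1))\sqrt{L\ln L}/\tau$ points. Each line is highest on an interval, so the event
$$E(\theta_l)\cap\{I(\theta_{l-1})\ne I(\theta_l)=I(\theta_{l+1})\}$$
has probability $J(\tau)-J(2\tau)+o(1)$. Different $l$ for which it occurs give different users. By (2), each of these users has rate at least $\tau/\sigma$.

A user $i$ counted on two subcarriers has $g_{i,k}+g_{i,k'}\ge2\ln i$. This sum is distributed as a sum of independent exponentials with means $1\pm|\Sigma_{kk'}|<2$. The probability of the event is therefore $O(i^{-1-c})$ for some $c>0$, and its sum over $i\ge M^\varepsilon$ is $o(1)$.

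The expected number of users with rate at least $\tau/\sigma$ is thus at least
$$(1-4\varepsilon-o(1))\,K\sqrt{L\ln L}\;\frac{J(\tau)-J(2\tau)}{\tau}.$$
By (15), this gives (11) when $\varepsilon$ and $b_0=\tau$ are small.

*Step 4: Proof of (12).* Now take $\tau$ large. Consider the set of $\theta$ such that $\theta\pm\tau/\sigma\in\Theta$, the event $E(\theta)$ holds, and $I(\theta)$ differs from both $I(\theta\pm\tau/\sigma)$. Its expected length is at least $(1-2J(\tau)-o(1))(1-4\varepsilon)\ln L$.

A single user is highest on a part of this set of length at most $2\tau/\sigma$, and by (2) that length counts toward its rate. Summing over subcarriers gives (12) with $b_1=2K\tau$. ∎

## IV. Delay-Optimal Separated Scheduling

### A. Lower bound

A user that is not served keeps all data that arrived since its last service. This is the residual backlog effect of [4]. Here the limit on the number of served users comes from the weights, not from the model.

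**Theorem 3.** For every load $\rho$ and every $N\ge N^*$, each separated policy satisfies
$$\bar D\ge\frac{M}{2N}-2\sqrt{v\lceil M/N\rceil}.\tag{16}$$
In particular, if $v=o(M/S)$, then $\bar D_{\rm sep}\ge(1-o(1))M/(2S)$.

*Proof.* Measure data in units of $\rho/M$, so that arrivals have mean one. Let $T=\lceil M/N\rceil$ and $n>T$. Let $k_m$ be the least $k\in\{1,\dots,T\}$ with $r_m(n-k)>0$, and put $k_m=T$ if there is none.

Since $\boldsymbol\mu(l)$ is independent of $\mathbf h(l)$, each slot serves at most $N$ users in expectation. Hence $\sum_m\mathbb P\{k_m\le k\}\le kN$ for $k<T$, and
$$\frac1M\sum_m\mathbb E\,k_m\ge\sum_{k=0}^{T-1}\Big(1-\frac{kN}M\Big)\ge\frac M{2N}.$$
The queue recursion gives
$$q_m(n)\ge\sum_{l=1}^{k_m}a_m(n-l)\ge k_m-\max_{k\le T}\Big|\sum_{l=1}^k\big(a_m(n-l)-1\big)\Big|.$$
By Doob's inequality, the maximum has expectation at most $2\sqrt{vT}$. This proves (16). The last claim follows from Theorem 1. ∎

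### B. Matching policies

**Theorem 4.** Let $v=o(M/S)$.

(a) If $\rho=o(\ln\ln M)$, then
$$\bar D_{\rm sep}=\Big(\frac{\sqrt\pi}2+o(1)\Big)\frac{M}{K\sqrt{\ln M\,\ln\ln M}}.$$

(b) If $\rho\le\vartheta K\ln\ln M$ for a fixed $\vartheta\in(0,1)$, then $\bar D_{\rm sep}$ is of exact order $M/\sqrt{\ln M\ln\ln M}$.

*Proof.* The lower bounds are Theorem 3. For the upper bounds we use Kingman's inequality [12]: if $U_0=0$ and $U_j=(U_{j-1}+\xi_j)^+$ with i.i.d. $\xi_j$ of negative mean, then $\mathbb E\,U_j\le\operatorname{Var}\xi_1/(2|\mathbb E\,\xi_1|)$.

(a) Fix $\delta\in(0,1)$ and take the weights of Theorem 2. Let $M'\le M^{1-\varepsilon}$ be the number of nonzero weights, and let $N_0$ be the left side of (11). Then $(1-\delta)S\le N_0\le(1+o(1))S$. Put
$$B=\lceil1/\delta\rceil,\qquad T_0=\lceil(1+\delta)M/(BN_0)\rceil,\qquad T=BT_0 .$$

> **Algorithm 1: Grouped Rotation of Weights**
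>
> 1. Split the users into $B$ groups whose sizes differ by at most one.
> 2. Visit the groups cyclically, in phases of $T_0$ slots. At the start of a phase, unmark all members of the group.
> 3. In each slot, if at least $M'$ members are unmarked, assign the nonzero weights to them by a uniformly random injection and apply (1). Otherwise send nothing.
> 4. Mark every user that receives a rate of at least $b_0/\sigma$.

Until a phase turns idle, the numbers of new marks per slot are i.i.d. with mean $N_0$ and bounded by $M'$. A sum of $T_0$ such variables has mean at least $(1+\delta)M/B$ and variance at most $T_0N_0M'=o(M^2)$. By Chebyshev's inequality, with probability $1-o(1)$ fewer than $M'$ members remain unmarked. By symmetry, each member is marked with probability $1-o(1)$. For a fixed user these events are i.i.d. over cycles and independent of the arrivals.

Fix a user, serve its data in order of arrival, and measure data in units of $\rho/M$. A mark then provides service $b_0M/(\sigma\rho)$. This exceeds $2T$ for large $M$, because $T=O(M/(\sigma\ln L))$ and $\rho=o(\ln L)$.

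Let $Y_j$ be the arrivals in the $T$ slots before the user's $j$-th phase, padding the first such window with fictitious arrivals. Of the data that arrived before this phase, the amount left after it is at most
$$U_j=\big(U_{j-1}+Y_j-2T\,\mathbf 1\{\text{marked in phase }j\}\big)^+ .$$
The increments have mean $-(1-o(1))T$ and variance at most $vT+o(T^2)=o(T^2)$. Hence $\mathbb E\,U_j=o(T)$, uniformly in $j$.

Consider the queue $l$ slots after the start of phase $j$, where $0\le l<T$. The new arrivals have mean $l$. The older data amount to at most $U_{j-1}+Y_j$ if $l<T_0$, and to at most $U_j$ afterwards. Averaging over $l$ gives
$$\bar D\le\frac T2+T_0+o(T)\le\Big(\frac12+\delta+o(1)\Big)\frac{1+\delta}{1-\delta}\cdot\frac MS .$$
Since $\delta$ is arbitrary, (a) follows.

(b) Put $\delta=(1-\vartheta)/2$. In each slot, assign the weights of Theorem 2 by a fresh uniformly random permutation. Each user then has i.i.d. rates, and (12) gives $\mathbb E\min(r_m,b_1/\sigma)\ge(1-\delta)K\ln L/M$.

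Choose $c$ so that $\tilde r=c\min(r_m,b_1/\sigma)$ has mean $(1+\delta)\rho/M$. Then
$$c\le\frac{(1+\delta)\rho}{(1-\delta)K\ln L}\le1,\qquad\mathbb E\,\tilde r^2\le\frac{cb_1}\sigma\,\mathbb E\,\tilde r=O\Big(\frac{\rho^2}{MS}\Big).$$
Replacing $r_m$ by $\tilde r$ can only lengthen the queue. Kingman's inequality, applied to the backlog just after service, yields
$$\bar D\le1+\frac{\mathbb E\,a_m^2+\mathbb E\,\tilde r^2}{2\delta(\rho/M)^2}\le1+\frac v{2\delta}+O(M/S)=O(M/S).\qquad∎$$

### C. Channels with memory

If the fading is correlated in time, past channel states help in choosing the weights. The delay nevertheless remains nearly linear.

**Theorem 5.** Replace the i.i.d. assumption over slots as follows. The users' channels are independent copies of a fixed stationary, circularly symmetric Gaussian process with unit variances, and each $h_{m,k}(n)$ has positive variance given the past of the channel. Suppose that the weights depend only on past channel states, arrivals and private randomness. If $v=o(M/L^2)$, then $\bar D=\Omega(M/L^2)$ at every load.

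*Proof.* The proof of (16) uses only a bound $N$ on the expected number of users served per slot. We show that $N=O(L^2)$ is valid, by the grouping method used for smoothed left-to-right maxima in [13].

Fix a subcarrier, with prediction error variance $\epsilon^2$. Condition on the past and the weights. The amplitudes $|h_m|$ are then independent, with Rice densities
$$f_{c_m}(x)=\frac{2x}{\epsilon^2}\,e^{-(x^2+c_m^2)/\epsilon^2}I_0(2xc_m/\epsilon^2),$$
where $c_m$ is the modulus of the prediction. Put $x_0=\sqrt{2L}$. Unconditionally, the expected number of users with $c_m>x_0$ or $|h_m|>x_0$ is at most $2/M$.

Sort the users with $c_m\le x_0$ into $O(L)$ bins of width $1/\sqrt L$ according to $c_m$. Since $0\le I_0'\le I_0$, we have $|\partial_c\ln f_c(x)|\le2(c+x)/\epsilon^2$. So on $[0,x_0]$ the densities within a bin differ by a factor of at most $C=e^{6/\epsilon^2}$.

Order a bin by decreasing weight, and let $f$ be the density of its $j$-th user. To be served, this user must have a larger amplitude than its $j-1$ predecessors. The probability that this happens with amplitude at most $x_0$ is at most
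$$\int_0^{x_0}f(x)\Big(1-\frac1C\int_x^{x_0}f\Big)^{j-1}dx\le\frac Cj .$$
Summing over $j$, the bins and the subcarriers gives $O(L^2)$. ∎

## V. Comparison with Channel-Dependent Weights

We return to i.i.d. fading and show that the large delay is caused by separation. Consider the rule
$$\mathbf r(n)\in\arg\min_{\mathbf r\in\mathcal C(\mathbf h(n),\bar P)}\big\|[\mathbf q(n)-\mathbf r]^+\big\|^2 ,\tag{17}$$
whose objective appears in [5]. The minimizer can be taken Pareto optimal. By convexity it then maximizes a weighted sum rate, with weights that may depend on $\mathbf h(n)$.

We use throughput optimality in the time-average sense. That is, the time-averaged expected backlog is bounded for all i.i.d. arrivals with finite variance whose mean lies in the interior of the ergodic capacity region.

**Theorem 6.** Rule (17) is throughput-optimal. Let $\delta\in(0,1]$ and $\gamma=(K/\bar P)(e^{(1+\delta)\rho/K}-1)$. If $M\ge5e^\gamma/\delta$, then for the traffic of Section II
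$$\bar D\le v/\delta+40e^\gamma/\delta^2.\tag{18}$$

*Proof.* For every feasible $\mathbf r'$,
$$\|\mathbf q(n+1)\|^2\le\|\mathbf q-\mathbf r'\|^2+2\mathbf q^T\mathbf a+\|\mathbf a\|^2.\tag{19}$$
Write $Q=\sum_mq_m$. For an interior arrival rate, choose $\mathbf r'$ as a function of the channel whose mean exceeds the arrival rate in every coordinate. The conditional drift of $\|\mathbf q\|^2$ is then at most $C_1-C_2Q$, with constants $C_1,C_2>0$. Summing over time proves throughput optimality.

For (18), put $R=(1+\delta)\rho$, $\eta=\delta/5$ and $p=e^{-\gamma}$. With power $\bar P/K$, a subcarrier can divide the rate $R/K$ arbitrarily among the users of gain at least $\gamma$. Hence the allocation
$$r_m'=\frac RK\sum_k\frac{q_m\mathbf 1\{g_{m,k}\ge\gamma\}}{R/\eta+\sum_jq_j\mathbf 1\{g_{j,k}\ge\gamma\}}$$
is feasible. It satisfies $r_m'\le\eta q_m$, so $\|\mathbf q-\mathbf r'\|^2\le\|\mathbf q\|^2-(2-\eta)\mathbf q^T\mathbf r'$.

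Jensen's inequality, Cauchy–Schwarz and $Mp\ge1/\eta$ give, in turn,
$$\mathbb E[\mathbf q^T\mathbf r'\mid\mathbf q]\ge\sum_m\frac{Rp\,q_m^2}{R/\eta+q_m+pQ}\ge\frac{Rp\,Q^2}{MR/\eta+(1+Mp)Q}\ge\frac{R}{(1+\eta)M}\Big(Q-\frac R{\eta p}\Big).$$
Since $(2-\eta)(1+\delta)/(1+\eta)\ge2+\delta$, the drift in (19) is at most
$$\frac1M\Big(-\delta\rho\,Q+\frac{40\rho^2}{\delta p}+v\rho^2\Big).$$
Summing over time gives (18). ∎

**Corollary 1.** Let $v$ be bounded, and let $\bar D_{\rm opt}$ be the infimum of $\bar D$ over all policies. For fixed $\rho$, the ratio $\bar D_{\rm sep}/\bar D_{\rm opt}$ is of exact order $M/\sqrt{\ln M\ln\ln M}$. For $\rho\le\vartheta K\ln\ln M$ with fixed $\vartheta\in(0,1)$, the ratio is $M^{1-o(1)}$.

*Proof.* Every policy has $\bar D\ge1$. For fixed $\rho$, the bound (18) is $O(1)$. In the second case choose $\delta$ with $(1+\delta)\vartheta<1$. Then $\gamma=o(L)$, and (18) is $M^{o(1)}$. Theorem 4 completes the proof. ∎

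For large $M$, rule (17) is therefore throughput-optimal but not separated. With stability in the time-average sense, Theorem 1 of [1] thus does not hold slot by slot. The argument given there concerns arrival rates on the boundary of the ergodic region, and it does not constrain decisions made while the queues are short.

The gap is visible at finite size. Take $K=1$, $\bar P=15$ dB, $M=10^4$ and constant-rate traffic with $\rho=1$. By Lemma 1 and (16), every separated policy has a delay above $446$ slots. By (18) with $\delta=1$, rule (17) has a delay below $50$ slots.

## VI. Conclusion

For symmetric i.i.d. Rayleigh fading, fixed $K$ and $\bar P$, and burstiness $v=o(M/S)$, no choice of channel-independent weights reduces the delay below $(1-o(1))M/(2S)$. The constant is exact at light load, and the order is exact at every fixed fraction of the sum capacity below one. At these loads and for bounded burstiness, letting the weights depend on the current channel reduces the delay by a factor $M^{1-o(1)}$.

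The results concern systems with many more users than subcarriers and with finely divided traffic, so they do not conflict with the two-user simulations in [1]. The exact constant at a fixed positive fraction of capacity remains open, as does the case of rare large packets.
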